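\documentclass[prl,twocolumn,floatfix]{revtex4}

\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\Wd}{\langle W_{diss}\rangle}
\newcommand{\rt}{\widetilde{\rho}}
\newcommand{\Jt}{\widetilde{J}}
\newcommand{\jt}{\widetilde{\jmath}}
\newcommand{\vt}{\widetilde{v}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sG}{\mathsf{G}}

\begin{document}

\title{Dissipation in open Markov systems:\\
What forward and backward snapshots reveal}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For an isolated Hamiltonian system, the dissipated work is $kT$ times
the relative entropy between the forward and backward densities $\rho$
and $\rt$ at one instant. We extend this equality to classical systems
coupled to an unobserved Markovian bath obeying detailed balance: jump
processes on finite connected networks, and diffusions with regular
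densities. The relative entropy acquires an explicit non-negative
correction, built from the currents through the level sets of
$\rho/\rt$, and a non-negative remainder. Without inertia, the
corrected expression needs only single-time densities, and no
trajectories, rates or energies. For jump processes whose states have
distinct values of $\rho/\rt$ at almost all times, it is exactly the
infimum of the dissipation compatible with these densities. The
remainder vanishes at any driving speed for two-state systems, for an
overdamped particle in a harmonic trap of varying stiffness, and for
smooth monotone driving on a chain or, without inertia, an interval.
For slow smooth driving of a fixed finite network, the corrected
expression captures a fraction of the dissipation that tends to one,
while the fraction captured by the relative entropy tends to zero.
\end{abstract}

\maketitle

The link between dissipation and the arrow of time took a particularly
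compact form in the work of Kawai, Parrondo and Van den
Broeck~\cite{kpv}, which built on the theorems of Jarzynski and
Crooks~\cite{jc}. This letter carries their equality over to systems
that remain coupled to a Markovian heat bath, and asks how much of the
dissipation can still be read from single-time densities when the bath
is hidden.

Let a system start in equilibrium at temperature $T=1/k\beta$ and be
driven from the Hamiltonian $H_A$ to $H_B$ during $0\le t\le\tau$. The
dissipated work is $\Wd=\langle W\rangle-\Delta F$. The backward
experiment starts in equilibrium with $H_B$ and follows the reversed
protocol. We call $\rho$ and $\rt$ the densities, or snapshots, of the
two experiments. Both are labeled by the forward time, and any momenta
are inverted in $\rt$. For an isolated system, Ref.~\cite{kpv} shows
that, at every $t$,
\begin{equation}
\beta\Wd=D_t\equiv D(\rho\|\rt)=\int dx\,\rho\ln(\rho/\rt).
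\label{kpv}
\end{equation}
This has been extended to other ensembles and to quantum
systems~\cite{pvk}. If a bath is present but not observed, only
$\beta\Wd\ge D_t$ survives~\cite{kpv,gomez,hj}. Equality is restored by
the statistics of whole trajectories~\cite{gomez}, and most later
estimators also use trajectories or multi-time
correlations~\cite{inference}. Bounds from snapshots usually need a
further input, such as the equilibrium density~\cite{vj}, or the
mobility or jump frequency~\cite{speed}. The closest result known to us
that needs none follows from a variational principle of Shiraishi and
Saito~\cite{ss}: the entropy production rate is at least $-dD_t/dt$. We
will see that this bound, like $D_t$ itself, misses the leading order
of the dissipation for slow driving.

Our setting is as follows. The canonical density at time $t$ is
$\pi=e^{-\beta(H-F)}$. Energies and kinetic coefficients are piecewise
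smooth in $t$, with finitely many quenches, which may occur at $0$ and
$\tau$. The snapshots obey
\begin{equation}
\partial_t\rho=\cL\rho+\cK\rho,\qquad
\partial_t\rt=\cL\rt-\cK\rt,
\label{dyn}
\end{equation}
with $\rho=\pi_A$ at $t=0$ and $\rt=\pi_B$ at $t=\tau$. Here $\cL$ is
the Liouville operator, and the bath operator $\cK$ has one of the forms
\begin{subequations}
\begin{eqnarray}
\cK(\pi u)_x&=&\textstyle\sum_y c_{xy}(u_y-u_x),\label{jump}\\
\cK(\pi u)&=&\nabla\cdot(\pi\,\sG\nabla u).\label{diff}
\end{eqnarray}
\end{subequations}
A \emph{jump process} has finitely many states, $\cL=0$, and the form
(\ref{jump}). Its rates satisfy detailed balance,
$c_{xy}=\pi_xw_{x\to y}=c_{yx}$, and the bonds with $c_{xy}>0$ form a
connected network at each time. Integrals over $x$ then denote sums. A
\emph{diffusion} has the form (\ref{diff}), with a smooth symmetric
matrix $\sG(x,t)\ge0$. Either it is overdamped and $\cL=0$, or
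$x=(q,p)$ and $\cL=\{H,\cdot\}$, with $H$ and $\cK$ invariant under
$p\to-p$. For diffusions we assume \emph{regular densities}. This means
that they are positive, piecewise $C^1$ in $t$ and $C^2$ in $x$, and
that the integrals over $x$ below converge absolutely, can be
differentiated in $t$, and can be integrated by parts without boundary
terms.

Put $\phi=\ln(\rho/\rt)$. For each real $s$, consider the cell
$\chi_s=\{x:\phi(x,t)>s\}$ and the two currents
\begin{equation}
\begin{split}
J(s,t)&=-\int_{\chi_s}dx\,(\partial_t-\cL)\rho,\\
\Jt(s,t)&=-e^{s}\int_{\chi_s}dx\,(\partial_t-\cL)\rt .
\end{split}
\label{currents}
\end{equation}
With $0/0=0$, and $s$ running over the real line, define
\begin{equation}
\cI=D_t+\int_0^t\!dt'\!\int\!\frac{J^2\,ds}{J+\Jt}
+\int_t^\tau\!dt'\!\int\!\frac{\Jt^{\,2}\,ds}{J+\Jt}.
\label{I}
\end{equation}
When $\cL=0$, this expression involves nothing but the snapshots. Our
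main result has two parts.

(i) \emph{For every jump process and every diffusion with regular
densities, $J+\Jt\ge0$ almost everywhere, $\cI$ does not depend on $t$,
and}
\begin{equation}
\beta\Wd=\cI+R,\qquad R=\int_0^\tau r\,dt,
\label{main}
\end{equation}
\emph{where $r\ge0$ is given by Eq.~(\ref{rjump}) or (\ref{rdiff}). In
particular $\beta\Wd\ge\cI\ge\max_tD_t$.}

(ii) \emph{Consider a jump process in which, for almost every $t$, no
two states have the same value of $\rho/\rt$. Then $kT\,\cI$ is the
infimum of $\Wd$ over all jump processes on the same states that have
the same $\rho$ and $\rt$ at all times.}

The derivation of (i) starts from the usual free energy
balance~\cite{ev}. Write $f=\rho/\pi$ and $g=\rt/\pi$, so that
$\phi=\ln f-\ln g$, and let
$\sigma=-\int dx\,(\cK\rho)\ln f$ be the entropy production rate in
units of $k$. The Liouville flow preserves $\pi$ and all relative
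entropies, so
\[
\frac{d}{dt}D(\rho\|\pi)=-\sigma
+\beta\big(\langle\partial_tH\rangle-\dot F\big),
\]
where the average is over $\rho$. At a quench, $D(\rho\|\pi)$ jumps by
$\beta(\langle\Delta H\rangle-\Delta F)$. Adding all contributions
gives
\begin{equation}
\beta\Wd=D_\tau+\int_0^\tau\sigma\,dt .
\label{balance}
\end{equation}
By Eq.~(\ref{dyn}), $J=-\int_{\chi_s}\cK\rho$ and
$\Jt=e^s\int_{\chi_s}\cK\rt$. Exchanging the order of integration, and
using $\int\cK\rho=0$, we find
\begin{equation}
\int J\,ds=-\int dx\,\phi\,\cK\rho,\quad
\int\Jt\,ds=\int dx\,e^{\phi}\,\cK\rt .
\label{totals}
\end{equation}
Since $\dot D_t=\int dx\,(\phi\,\cK\rho+e^\phi\cK\rt)$, it follows that
\begin{equation}
\dot D_t=\int(\Jt-J)\,ds .
\label{Ddot}
\end{equation}

Now set $M=J+\Jt$. We will show that at each instant, for almost every
$s$, either $M>0$ or $J=\Jt=0$, and that
\begin{equation}
\sigma=\int\frac{J^2}{M}\,ds+r,\qquad r\ge0 .
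\label{instant}
\end{equation}
Together with Eq.~(\ref{balance}), this is Eq.~(\ref{main}) for
$t=\tau$. Every other $t$ then follows from Eq.~(\ref{Ddot}), because
$\Jt^{\,2}/M-J^2/M=\Jt-J$.

Take first a jump process. Orient each bond $b=(x,y)$ so that
$\phi_x\ge\phi_y$, and put
\[
j_b=c_{xy}(f_x-f_y),\quad \jt_b=c_{xy}(g_x-g_y),
\]
and $m_b(s)=j_b-e^s\jt_b$. The bond leaves $\chi_s$ precisely when
$\phi_y\le s<\phi_x$, which we write as $b\sim s$. Thus
$J=\sum_{b\sim s}j_b$ and $M=\sum_{b\sim s}m_b(s)$. Since $f=e^\phi g$,
\begin{equation}
\begin{split}
m_b(\phi_y)&=c_{xy}\,g_x\,(e^{\phi_x}-e^{\phi_y}),\\
m_b(\phi_x)&=c_{xy}\,g_y\,(e^{\phi_x}-e^{\phi_y}).
\end{split}
\label{ends}
\end{equation}
If $\phi_x>\phi_y$, both values are positive. Being affine in $e^s$,
$m_b$ is then positive on all of $[\phi_y,\phi_x]$. Hence $M>0$ unless
no bond leaves $\chi_s$, in which case $J=\Jt=0$. Moreover
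$j_b/m_b=-\partial_s\ln(e^{-s}m_b)$, so Eq.~(\ref{ends}) yields the key
identity
\begin{equation}
\int_{\phi_y}^{\phi_x}\frac{j_b\,ds}{m_b(s)}
=\ln\frac{e^{\phi_x}g_x}{e^{\phi_y}g_y}=\ln\frac{f_x}{f_y}.
\label{key}
\end{equation}
It expresses the thermodynamic force on a bond through the currents of
the two experiments. Insert it in $\sigma=\sum_bj_b\ln(f_x/f_y)$. The
bonds with $\phi_x>\phi_y$ contribute
$\int ds\sum_{b\sim s}j_b^2/m_b$. Completing the square at each $s$, we
obtain Eq.~(\ref{instant}) with
\begin{equation}
r=\int\!ds\sum_{b\sim s}m_b\Big(\frac{j_b}{m_b}-\frac JM\Big)^{2}
+\!\sum_{b:\,\phi_x=\phi_y}\!j_b\ln\frac{f_x}{f_y}.
\label{rjump}
\end{equation}
Every term here is non-negative.

For a diffusion, write $|a|_\sG^2=a\cdot\sG a$ and let $\mu(s)$ be
smooth with compact support. Exchanging the order of integration,
$\int\mu J\,ds=-\int dx\,(\cK\rho)\int_{-\infty}^{\phi}\mu\,ds$. The
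same step applies to $\Jt$. Integration by parts, with
$e^\phi\rt=\rho$, then gives
\begin{equation}
\begin{split}
\textstyle\int\mu J\,ds&=\langle\mu(\phi)\,\nabla\phi\cdot\sG\nabla\ln f\rangle,\\
\textstyle\int\mu\Jt\,ds&=-\langle\mu(\phi)\,\nabla\phi\cdot\sG\nabla\ln g\rangle,\\
\textstyle\int\mu M\,ds&=\langle\mu(\phi)\,|\nabla\phi|_\sG^2\rangle .
\end{split}
\label{weak}
\end{equation}
These are equalities between finite measures in $s$, so they hold for
every bounded measurable $\mu$. The last shows that $M\ge0$ almost
everywhere. If $\mu$ vanishes outside $\{M=0\}$, then
$\langle\mu^2|\nabla\phi|^2_\sG\rangle=0$, and the Cauchy--Schwarz
inequality gives $\int\mu J\,ds=0$. Hence $J=\Jt=0$ almost everywhere
on $\{M=0\}$. Finally,
\[
\big\langle|\nabla\ln f-\mu(\phi)\nabla\phi|_\sG^2\big\rangle
=\sigma-\int(2\mu J-\mu^2M)\,ds .
\]
The supremum of the last integral over bounded $\mu$ is
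$\int J^2/M\,ds$, as one sees by truncating $\mu=J/M$ and using
monotone convergence. This proves Eq.~(\ref{instant}) with
\begin{equation}
r=\inf_\mu\big\langle|\nabla\ln f-\mu(\phi)\nabla\phi|_\sG^2\big\rangle,
\label{rdiff}
\end{equation}
and completes the proof of (i). The last step is the quadratic
optimization familiar from short-time uncertainty
relations~\cite{tur}. There the denominator is a variance measured along
trajectories. Here it is supplied by the second experiment.

We turn to (ii). Minimizing dissipation over all models that fit the
data is an idea used before for steady-state
trajectories~\cite{skinner}. For snapshots the minimization can be done
explicitly. Processes with the same snapshots have the same $\cI$, so
by (i) none dissipates less than $kT\,\cI$. It remains to construct
processes with these snapshots and arbitrarily small $R$.

Take a time at which the protocol is smooth and the $N$ values of
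$\phi$ are distinct. Label the states so that
$\phi_1>\dots>\phi_N$, and put, for $1\le i<N$,
\[
M_i(s)=-\sum_{l\le i}\big(\partial_t\rho_l+e^s\partial_t\rt_l\big).
\]
This is the sum of $m_b(s)$ over the bonds that join $\{1,\dots,i\}$ to
the other states. There is at least one such bond, and each has $m_b>0$
on $[\phi_{i+1},\phi_i]$. We may therefore define a chain with the
positive rates
\begin{equation}
\begin{split}
w'_{i\to i+1}&=\frac{M_i(\phi_{i+1})}{\rt_i\,(e^{\phi_i}-e^{\phi_{i+1}})},\\
w'_{i+1\to i}&=\frac{M_i(\phi_i)}{\rt_{i+1}\,(e^{\phi_i}-e^{\phi_{i+1}})},
\end{split}
\label{chain}
\end{equation}
and no other transitions. It obeys detailed balance for the
distribution $\pi'$ with
$\pi'_{i+1}/\pi'_i=w'_{i\to i+1}/w'_{i+1\to i}$, and we give it the
energies $H'=-kT\ln\pi'$.

Apply Eq.~(\ref{ends}) to the new bond $(i,i+1)$, noting that
$c_{xy}g_x=\rt_xw_{x\to y}$. Its function $m'_b$ agrees with $M_i$ at
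$s=\phi_i$ and $s=\phi_{i+1}$, and hence for all $s$. Comparing
coefficients gives
\[
j'_b=-\sum_{l\le i}\partial_t\rho_l,\qquad
\jt\,'_b=\sum_{l\le i}\partial_t\rt_l .
\]
In other words, $\cK'\rho=\partial_t\rho$ and
$\cK'\rt=-\partial_t\rt$. At most one bond of the chain leaves each
cell, and no bond joins equal values of $\phi$. Thus $r'=0$ by
Eq.~(\ref{rjump}).

The times just considered form an open set of full measure in
$(0,\tau)$. Given $\epsilon>0$, choose finitely many disjoint closed
intervals in this set, of total length at least $\tau-\epsilon$. On each
of them the ordering is fixed and the rates (\ref{chain}) are smooth.
Use the chain on these intervals and the original process elsewhere,
with a quench at each junction. The end Hamiltonians are unchanged. So
are the snapshots, by uniqueness for the linear equations (\ref{dyn}).
The new remainder is at most $\epsilon\sup_t\sigma$, where $\sigma$
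belongs to the original process and is bounded. This proves (ii).

Several remarks are in order. First, for $\sG=0$ the currents and the
remainder vanish, and Eq.~(\ref{main}) reduces to Eq.~(\ref{kpv}). The
freedom to choose the time $t$ persists with a bath: $D_t$ now varies,
but the two integrals in Eq.~(\ref{I}) compensate exactly.

Second, we have
\begin{equation}
J^2/M\ge(J-\Jt)_+,\qquad \Jt^{\,2}/M\ge(\Jt-J)_+,
\label{linear}
\end{equation}
where $a_+=\max(a,0)$. Equations~(\ref{Ddot}) and (\ref{instant})
therefore contain the bound $\sigma\ge-\dot D_t$ obtained from
Ref.~\cite{ss}. More generally, on the snapshots covered by (ii), no
lower bound that uses only snapshots and holds for all jump processes
can exceed $\cI$.

Third, no function of the snapshots alone equals the dissipation for
all jump processes. Take three states and $\cK\rho=\pi-\rho$, with
$\pi$ constant for $0<t<\tau$ and with $\pi_A,\pi,\pi_B$ linearly
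independent. Then $\rho=\pi+e^{-t}(\pi_A-\pi)$ and
$\rt=\pi+e^{t-\tau}(\pi_B-\pi)$, so the three points $(f_x,g_x)$ are
never collinear. For $x\ne y$, the quantity $f_xg_y-f_yg_x$ is a
nontrivial combination of $e^{-t}$, $1$ and $e^t$. Ties in $\phi$ thus
occur at finitely many times. At all other times, two bonds leave each
nontrivial cell, and their ratios $j_b/m_b$ differ because the points
are not collinear. Hence $R>0$, and (ii) provides a process with the
same snapshots and less dissipation.

Fourth, structural knowledge can close this gap. Suppose an overdamped
system, in any dimension, is known to have a constant scalar $\sG$ of
unknown value. Equation~(\ref{weak}) gives
$\sG=\int M\,ds/\langle|\nabla\phi|^2\rangle$ at any time when $\phi$
is not constant. The known transport formula~\cite{speed}
\[
\sG\,\sigma=\sup_u\Big[2\int dx\,u\,\partial_t\rho
-\langle|\nabla u|^2\rangle\Big],
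\]
whose supremum is reached at $u=-\sG\ln f$, then gives the whole
dissipation through Eq.~(\ref{balance}).

Equation~(\ref{I}) involves time derivatives and, with inertia, the
operator $\cL$. Both can be dispensed with, at the price of a weaker
bound. Consider
\[
E_s(t)=\int dx\,(\rho-e^s\rt)_+-(1-e^s)_+ .
\]
These quantities resolve the relative entropy into levels,
$D_t=\int E_s(t)\,ds$~\cite{sason}. Since
$\int dx\,\cL(\rho-e^s\rt)_+=0$, we have $\partial_tE_s=\Jt-J$ for
almost every $t$. Take any times $t_1<\dots<t_L$, put $t=t_1$ in
Eq.~(\ref{I}), and use Eq.~(\ref{linear}). For every process covered by
(i), this gives
\begin{equation}
\beta\Wd\ge D_{t_1}+\sum_{n=1}^{L-1}\int\!ds\,
\big[E_s(t_{n+1})-E_s(t_n)\big]_+ .
\label{finite}
\end{equation}
The right-hand side needs only $L$ pairs of snapshots. It is at least
$\max_nD_{t_n}$, and it counts every observed increase of time asymmetry
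at every level.

A discrete form of Eq.~(\ref{I}) itself holds for a jump process whose
energies and rates are constant between the measurement times
$0=t_1<\dots<t_L=\tau$. Label the snapshots by $n$, and let
$\mathcal P$ be the propagator of the $n$th interval. Then
$\rho_{n+1}=\mathcal P\rho_n$ and $\rt_n=\mathcal P\rt_{n+1}$. The
operator $\mathcal P-1$ has the form (\ref{jump}), and the proof of
Eq.~(\ref{instant}) applies to any two positive distributions. We apply
it to $\rho_n$ and $\rt_{n+1}$, for which
$\chi_s=\{\rho_n>e^s\rt_{n+1}\}$ and
\[
J_n=\sum_{\chi_s}(\rho_n-\rho_{n+1}),\quad
\Jt_n=e^s\sum_{\chi_s}(\rt_n-\rt_{n+1}).
\]
The left-hand side of Eq.~(\ref{instant}) becomes
\[
\sum_x(\rho_n-\rho_{n+1})\ln\frac{\rho_n}{\pi}
=\int_{t_n}^{t_{n+1}}\!\sigma\,dt+D(\rho_{n+1}\|\rho_n),
\]
because the time integral is $D(\rho_n\|\pi)-D(\rho_{n+1}\|\pi)$.
Equation~(\ref{balance}) then yields
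\begin{equation}
\beta\Wd\ge D_\tau+\sum_{n=1}^{L-1}\Big[\int\!\frac{J_n^2\,ds}{J_n+\Jt_n}
-D(\rho_{n+1}\|\rho_n)\Big].
\label{steps}
\end{equation}

We now give three examples in which $\Wd=kT\,\cI$ at any driving speed.
The first is a two-state system, such as a bit being erased, under an
arbitrary protocol. There is a single bond, so $r=0$ unless $\rho=\rt$.
The derivative of a function vanishes almost everywhere on its zero
set. At almost every time with $\rho=\rt$ we therefore have
$0=\partial_t(\rho-\rt)=2\cK\rho$, and $\sigma=r=0$. Thus $R=0$. With
subscripts now denoting the two states, Eq.~(\ref{dyn}) gives
$\partial_t(\rho_1\rt_1)=w_{2\to1}(\rt_1-\rho_1)$, and likewise with
$1$ and $2$ exchanged. The equality takes the form
\begin{equation}
\beta\Wd=D_\tau+\int dt\,\dot\rho_1
\ln\Big[-\frac{\rho_2\,\partial_t(\rho_1\rt_1)}
{\rho_1\,\partial_t(\rho_2\rt_2)}\Big],
\end{equation}
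where the integral is over the times with $\rho\ne\rt$.

The second example is the overdamped particle in a harmonic trap of
varying stiffness $\kappa(t)$, with constant $\sG>0$. It was simulated
in Ref.~\cite{kpv}, where $D_t$ matched the dissipation in the quench
limit and fell below it otherwise. The snapshots are centered
Gaussians, with variances $v$ and $\vt$. Both $\ln f$ and $\phi$ are
affine in $x^2$. When $v\ne\vt$, a constant $\mu$ therefore makes
Eq.~(\ref{rdiff}) vanish. The times with $v=\vt$ contribute nothing, by
the argument just given. Hence $R=0$. From
$\dot v=2\sG(1-\beta\kappa v)$ and
$\partial_t\vt=-2\sG(1-\beta\kappa\vt)$ one obtains
$\partial_t(v\vt)=2\sG(\vt-v)$ and $\sigma=\dot v^2/4\sG v$. It follows
that
\begin{equation}
\beta\Wd=D_\tau+\int_{v\ne\vt}dt\,
\frac{\dot v^2\,(\vt-v)}{2v\,\partial_t(v\vt)} .
\end{equation}
Neither the stiffness nor the mobility appears.

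The third example is monotone driving in one dimension. The system is
a nearest-neighbor chain, or an overdamped particle with $\sG>0$ and
regular densities on a bounded interval with reflecting ends. We assume
that the protocol is smooth, without quenches, and that $\partial_tH$
is non-increasing in $x$ at all times. This includes pulling through an
arbitrary smooth landscape, $H=V(x)+\kappa(x-\lambda)^2/2$ with
$\dot\lambda\ge0$. The function $\psi=\partial_t\ln\pi$ is then
non-decreasing in $x$, and
\[
\partial_tf=\pi^{-1}\cK(\pi f)-\psi f,\qquad f|_{t=0}=1 .
\]
On the chain, the differences $z_x=f_{x+1}-f_x$ start from zero. They
solve a linear system with non-negative off-diagonal coefficients and
source $-f_x(\psi_{x+1}-\psi_x)\le0$. Hence $z\le0$. On the interval,
$z=\partial_xf$ vanishes initially and at both ends, and solves
\[
\partial_tz=\partial_x\big[\pi^{-1}\partial_x(\pi\sG z)\big]
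-\psi z-f\,\partial_x\psi .
\]
The maximum principle again gives $z\le0$. In its own time, $g$ obeys
the same equation as $f$ with $-\psi$ in place of $\psi$. So $g$ is
non-decreasing in $x$, and $\phi$ is non-increasing.

On the chain, at most one bond now leaves each cell, and
$\phi_x=\phi_{x+1}$ forces $f_x=f_{x+1}$. Thus Eq.~(\ref{rjump})
vanishes. On the interval,
$\partial_x\phi\le\partial_x\ln f\le0$, and $\phi$ is injective on the
set where $\partial_x\phi\ne0$. We can therefore write
$\partial_x\ln f=\mu(\phi)\,\partial_x\phi$ with $0\le\mu\le1$, and
Eq.~(\ref{rdiff}) vanishes. In both cases $R=0$.

Our last application is slow driving on an arbitrary network. Let the
energies and rates of a jump process be fixed smooth functions of
$\theta=t/\tau\in[0,1]$. We assume a fixed network, no quenches, and
$\pi$ not constant in $\theta$. We claim that, as $\tau\to\infty$,
\begin{equation}
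\frac{\cI}{\beta\Wd}=1-O(\tau^{-1}),\quad
\frac{\max_tD_t}{\beta\Wd}=O(\tau^{-1}).
\label{slow}
\end{equation}

Let $h$ be the solution of $\cK(\pi h)=\partial_\theta\pi$ with
$\sum_x\pi_xh_x=0$. The vector $\eta=\rho-\pi-\pi h/\tau$ has zero sum,
is initially $O(\tau^{-1})$, and obeys
$\partial_t\eta=\cK\eta-\tau^{-2}\partial_\theta(\pi h)$. All entries
of the propagator over a unit time exceed a positive constant
independent of $\tau$. Vectors with zero sum are therefore contracted
at some uniform exponential rate $\gamma>0$. The backward experiment is
treated in the same way, and we obtain
\begin{equation}
\begin{split}
f&=1+h/\tau+O\big(\tau^{-2}+\tau^{-1}e^{-\gamma t}\big),\\
g&=1-h/\tau+O\big(\tau^{-2}+\tau^{-1}e^{-\gamma(\tau-t)}\big).
\end{split}
\label{expansion}
\end{equation}
Put $\cQ(u,u')=\sum_bc_{xy}(u_x-u_y)(u'_x-u'_y)$, so that
$\sigma=\cQ(f,\ln f)$. Then $D_t=O(\tau^{-2})$ uniformly in $t$, and
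Eq.~(\ref{balance}) gives
\[
\beta\Wd=\frac1\tau\int_0^1\cQ(h,h)\,d\theta+O(\tau^{-2}).
\]
The integral is positive because $\pi$ is not constant. To bound the
remainder, use $J^2/M\ge J-M/4$ and Eq.~(\ref{totals}), and expand to
second order in $f-1$ and $g-1$:
\begin{align*}
r&\le\cQ(f,\ln f)-\tfrac34\cQ(f,\phi)-\tfrac14\cQ(g,e^\phi)\\
&=\tfrac14\cQ(f+g,f+g)+O(\tau^{-3}).
\end{align*}
The terms $\pm h/\tau$ cancel in $f+g$. Equation~(\ref{expansion}) thus
gives $R=O(\tau^{-2})$, which proves Eq.~(\ref{slow}). The same
expansion gives $\dot D_t=-\cQ(f+g,f-g)+O(\tau^{-3})$, so that
$\int_0^\tau|\dot D_t|\,dt=O(\tau^{-2})$. The bound
$\sigma\ge(-\dot D_t)_+$ therefore also recovers only a vanishing
fraction of the dissipation.

We close with the limits of these results. The observed variables must
form a Markov process with detailed balance. The inequality
$\beta\Wd\ge D_t$ tolerates any coarse graining, whereas we make no
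claim for $\cI$ when slow variables are hidden. Optimality is proved
only for jump processes whose ties in $\rho/\rt$ occupy a null set of
times. With inertia, Eq.~(\ref{main}) remains valid, but evaluating
$\cI$ requires $\cL$. The bound that needs snapshots alone is then
Eq.~(\ref{finite}). Finally, the densities have been treated as exactly
known, and the errors due to a finite number of runs remain to be
studied.

\end{document}
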